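\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\bb}{\mathbf b}
\newcommand{\cc}{\mathbf c}
\newcommand{\dd}{\mathbf d}
\newcommand{\uu}{\mathbf u}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of Global Convergence of ADMM\\ for $L_1$ over $L_2$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tao and Zhang proved that ADMM$_p^+$, a splitting method for nonnegative $L_1/L_2$ regularized least squares, produces a sequence of finite length that converges to a d-stationary point. We give a short, complete proof under weaker hypotheses. First, we rewrite the method as a relaxed proximal point iteration, for which descent takes one line. Second, a single limiting inequality shows that accumulation points are nonzero and d-stationary. Third, squaring the variables makes each subproblem smooth and unconstrained, so the classical gradient inequality for analytic functions gives finite length. The proof needs no subdifferentials, no nonsmooth Kurdyka--\L ojasiewicz theory and no formula for the proximal operator. We also give a one-paragraph proof of their existence theorems.

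\medskip
\noindent\textbf{Keywords} Sparse recovery $\cdot$ ADMM $\cdot$ proximal point method $\cdot$ d-stationarity

\noindent\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 90C32 $\cdot$ 65K05
\end{abstract}

In compressive sensing one reconstructs a sparse signal from measurements $\bb\in\R^m$ taken with a matrix $A\in\R^{m\times n}$. When the columns of $A$ are coherent, the scale-invariant ratio $R(\x)=\|\x\|_1/\|\x\|_2$ is an effective substitute for the number of nonzero entries \cite{YEX}. It leads to the constrained model
\begin{equation}\label{con}
\min\{R(\x)\mid A\x=\bb,\ \x\in\X\}
\end{equation}
and to the penalized model
\begin{equation}\label{pen}
\min_{\x\in\X}\ F(\x):=\gamma R(\x)+h(\x),\qquad h(\x):=\tfrac12\|A\x-\bb\|_2^2,
\end{equation}
where $\gamma>0$ and $\X$ is $\R^n_+$ or $\R^n$.

Zeng, Yu and Pong \cite{ZYP} studied the solvability of \eqref{con} on $\R^n$, and Tao \cite{Tao} gave a convergent alternating direction method of multipliers (ADMM) for \eqref{pen} on $\R^n$. Tao and Zhang \cite{TZ} extended the existence theory to both models on both domains, and introduced ADMM$_p^+$ for \eqref{pen} on $\R^n_+$. Their analysis culminates in the following global convergence theorem, on which later acceleration methods rely \cite{TZX}. Let $L$ be the largest eigenvalue of $A^\top A$.
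\begin{quote}
\emph{If $A^\top\bb$ has a positive entry, the penalty parameter satisfies $\beta>2L$, and the $\x$-iterates are bounded, then the primal-dual sequence of ADMM$_p^+$ has finite length, and the $\x$-iterates converge to a d-stationary point of \eqref{pen}.}
\end{quote}

The proof in \cite{TZ} estimates the augmented Lagrangian across each of the three updates and transfers the resulting descent to a second merit function. It then bounds the limiting subdifferential of that function. A structure theorem for the proximal operator \cite{Tao} excludes the origin. Subanalytic calculus and the theorem of Bolte, Daniilidis and Lewis \cite{BDL} supply the Kurdyka--\L ojasiewicz (KL) property. The subdifferential bound, the subsequential analysis and the final summation are referred to \cite{Tao,LP}.

The closest alternatives are the general theories of nonconvex ADMM. Li and Pong \cite{LP} apply the nonsmooth KL inequality to the augmented Lagrangian in all three variables. Themelis and Patrinos \cite{TP} convert ADMM into Douglas--Rachford splitting and obtain sharp descent estimates for the envelope of \cite{PSB} from inequalities for smooth hypoconvex functions. Convergence of the whole sequence again rests on nonsmooth KL theory. After either argument, one must still exclude the origin and pass from limiting stationarity to d-stationarity.

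In this paper we prove the theorem directly, in three steps.
\begin{enumerate}
\item[(1)] Since $h$ is quadratic, the $\x$-update is an exact proximal step for $F$ in a fixed norm, and the $\y$-update at least halves the distance to the new $\x$ in that norm. This replaces all the Lagrangian and dual estimates.
\item[(2)] We pass to the limit in the inequality defining the proximal step. That one inequality identifies the limiting value, excludes the origin and gives d-stationarity.
\item[(3)] We substitute $\x=\uu\odot\uu$. The optimality condition becomes the vanishing of an ordinary gradient, so there is no subdifferential to compute and no KL property of a merit function to verify.
\end{enumerate}
The only imported theorem is \L ojasiewicz's classical gradient inequality for real analytic functions, used once. It is the smooth, unconstrained case of the tool used in the earlier proofs.

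The ingredients have precedents. The envelope and its use as a merit function come from \cite{PSB,TP}, and its reading as a Moreau-type envelope of the whole objective appears in \cite{LiuP,ATP}. Applying the classical inequality through an analytic parametrization is the idea of \cite[Proposition 2.2]{SU}; squared variables are a standard device, related to KL exponents in \cite{OLPW}. The closing summation is \L ojasiewicz's argument in the discrete form of \cite{AMA,AB}. Our proof needs only $\beta>L$ and one accumulation point. In the general theory these relaxations are due to \cite{TP} and \cite{LP}, respectively. What we contribute is the shorter proof.

Section \ref{sec:pre} fixes notation and states the gradient inequality. Section \ref{sec:ex} treats existence. Section \ref{sec:alg}, which is independent of Section \ref{sec:ex}, proves the main result, Theorem \ref{thm:main}. Section \ref{sec:concl} concludes.

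\section{Preliminary}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\x\|_P^2=\x^\top P\x$ for a positive definite matrix $P$. The product $\odot$, square roots of vectors and inequalities between vectors are taken entrywise. The vector of ones is $\mathbf 1$, the $i$-th coordinate vector is $\mathbf e_i$, and $\mathcal N(A)$ is the null space of $A$. As in \cite{TZ}, we set $R(\mathbf 0)=1$. Since $R\ge1$ everywhere, $R$ and $F$ are lower semicontinuous.

\begin{definition}
A nonzero $\bar\x\in\X$ is a \emph{d-stationary point} of \eqref{pen} if the directional derivative $F'(\bar\x;\x-\bar\x)$ is nonnegative for all $\x\in\X$.
\end{definition}

On $\X=\R^n_+$ we have $\|\x\|_1=\mathbf 1^\top\x$, so this condition reads
\begin{equation}\label{dstat}
\Big\langle \x-\bar\x,\ \gamma\Big(\frac{\mathbf 1}{\|\bar\x\|}-\frac{\|\bar\x\|_1}{\|\bar\x\|^3}\,\bar\x\Big)+A^\top(A\bar\x-\bb)\Big\rangle\ge0
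\qquad\forall\,\x\in\R^n_+ .
\end{equation}

\begin{definition}
For $\mu>0$, the space $\mathcal N(A)$ has the \emph{$\mu$-spherical section property} if $R(\mathbf v)\ge\sqrt{m/\mu}$ for every nonzero $\mathbf v\in\mathcal N(A)$.
\end{definition}

\begin{fact}[\L ojasiewicz {\cite[p.~92]{Loj}}; see also {\cite[(2.6)]{SU}}]\label{loj}
Let $G$ be real analytic on an open set $\Omega\subseteq\R^n$, and let $\bar\uu\in\Omega$. There are a bounded neighborhood $U\subseteq\Omega$ of $\bar\uu$ and constants $C>0$, $\theta\in[\frac12,1)$ such that
\[
|G(\uu)-G(\bar\uu)|^\theta\le C\|\nabla G(\uu)\|\qquad\forall\,\uu\in U.
\]
\end{fact}

\section{Existence of optimal solutions}\label{sec:ex}

Let $\cc$ be the projection of $\bb$ onto the polyhedral cone $A\X$. Thus $\cc=\bb$ exactly when \eqref{con} is feasible. With $\inf\emptyset=+\infty$, put
\[
f_{pc}^*(\cc)=\inf\{R(\x)\mid \x\in\X,\ A\x=\cc\},\qquad
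f_{dc}^*=\inf\{R(\mathbf v)\mid \mathbf v\in\X\cap\mathcal N(A),\ \mathbf v\ne\mathbf 0\}.
\]
The next theorem collects the sufficient conditions for existence in \cite{TZ}. Our proof is a sequence-free form of the arguments of \cite[Theorem 3.4]{ZYP} and, for the squared ratio, \cite[Theorem 3.1]{ZCLZ}. It avoids the Hoffman bound and the case analysis of \cite{TZ}.

\begin{theorem}\label{thm:ex}
Let $\X$ be $\R^n_+$ or $\R^n$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $f_{pc}^*(\cc)<f_{dc}^*$;
\item[(ii)] $\mathcal N(A)$ has the $\mu$-spherical section property, and $A\hat\x=\cc$ for some $\hat\x\in\X$ with fewer than $m/\mu$ nonzero entries.
\end{itemize}
Then \eqref{pen} has an optimal solution, and so does \eqref{con} if it is feasible.
\end{theorem}

\begin{proof}
If $\cc=\mathbf 0$, then $\mathbf 0$ minimizes both $R$ and $h$ over $\X$, and we are done. Otherwise, either hypothesis gives $\hat\x\in\X$ with $A\hat\x=\cc$ and $R(\hat\x)<f_{dc}^*$; for (ii), Cauchy--Schwarz gives $R(\hat\x)<\sqrt{m/\mu}$. The closed cone $\mathcal K=\{\x\in\X\mid R(\x)\le R(\hat\x)\}$ then meets $\mathcal N(A)$ only at $\mathbf 0$. By compactness of the unit sphere, $\|A\x\|\ge\sigma\|\x\|$ on $\mathcal K$ for some $\sigma>0$. Since $\hat\x$ minimizes $h$ over $\X$, the closed set $\{\x\in\X\mid F(\x)\le F(\hat\x)\}$ lies in $\mathcal K$. As $A\x$ is bounded on this set, the set is compact. Hence $F$ attains its minimum over every closed subset of $\X$ containing $\hat\x$. Apply this to $\X$, and to the feasible set of \eqref{con}, where $F=\gamma R$.
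\end{proof}

\section{Computational approach}\label{sec:alg}

From now on $\X=\R^n_+$.

\subsection{ADMM for the penalized model}

Splitting \eqref{pen} by the constraint $\x=\y$ gives the augmented Lagrangian
\[
\mathcal L(\x,\y,\z)=\gamma R(\x)+h(\y)+\z^\top(\x-\y)+\tfrac\beta2\|\x-\y\|^2 .
\]
From arbitrary $\y^0,\z^0\in\R^n$, the scheme ADMM$_p^+$ generates $\w^k=(\x^k,\y^k,\z^k)$ by
\begin{subequations}\label{admm}
\begin{align}
\x^{k+1}&\in\argmin_{\x\in\R^n_+}\mathcal L(\x,\y^k,\z^k),\label{xs}\\
\y^{k+1}&=\argmin_{\y\in\R^n}\mathcal L(\x^{k+1},\y,\z^k),\label{ys}\\
\z^{k+1}&=\z^k+\beta(\x^{k+1}-\y^{k+1}).\label{zs}
\end{align}
\end{subequations}
The objective in \eqref{xs} is lower semicontinuous and coercive, so it has a minimizer. Any minimizer may be chosen.

\begin{remark}
As in the convergence proof of \cite{TZ}, step \eqref{xs} means exact minimization. It has the form $\min_{\x\ge\mathbf 0}R(\x)+\frac\rho2\|\x-\mathbf q\|^2$, and we never use a formula for its solution. An implementation needs some care here: the one-sparse formula stated in \cite{TZ} for $\rho\,(\max_iq_i)^2\le1$ is not always exact. For $\rho=1$ and $\mathbf q=(1,1)^\top$ it gives the value $3/2$, whereas $\x=\mathbf q$ gives $\sqrt2$.
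\end{remark}

\subsection{Global convergence}

Assume $\beta>L$, and set
\[
Q=A^\top A,\qquad P=\beta I-Q,\qquad T=(\beta I+Q)^{-1}Q .
\]
An orthonormal eigenbasis of $Q$ diagonalizes both $P$ and $T$. The eigenvalues of $P$ lie in $[\beta-L,\beta]$, and those of $T$ lie in $[0,\frac12]$. Therefore, for every $\dd\in\R^n$,
\begin{equation}\label{half}
\|T\dd\|_P\le\tfrac12\|\dd\|_P,\qquad \|(I-T)\dd\|\le\|\dd\| .
\end{equation}
We follow the two quantities
\[
\dd^k=\x^{k+1}-\y^k,\qquad V_k=F(\x^{k+1})+\tfrac12\|\dd^k\|_P^2 .
\]

\begin{lemma}\label{lem}
Let $\beta>L$ and $\kappa=\frac38(\beta-L)$. For every $k\ge1$,
\begin{gather}
\z^k=\nabla h(\y^k),\qquad \|\y^{k+1}-\y^k\|\le\|\dd^k\|,\label{yz}\\
V_k=\min_{\x\in\R^n_+}\Big\{F(\x)+\tfrac12\|\x-\y^k\|_P^2\Big\},\label{prox}\\
V_{k+1}\le V_k-\kappa\|\dd^k\|^2 .\label{desc}
\end{gather}
\end{lemma}

\begin{proof}
The optimality condition of \eqref{ys}, together with \eqref{zs}, gives $\z^k=\nabla h(\y^k)$ for $k\ge1$. Since $h$ is quadratic with Hessian $Q$, Taylor's formula at $\y^k$ is exact and yields
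\[
\mathcal L(\x,\y^k,\z^k)=F(\x)+\tfrac12\|\x-\y^k\|_P^2 .
\]
So \eqref{prox} restates \eqref{xs}.

Next, \eqref{zs} becomes $\beta(\x^{k+1}-\y^{k+1})=Q(\y^{k+1}-\y^k)$. The two vectors in parentheses sum to $\dd^k$, so
\[
\x^{k+1}-\y^{k+1}=T\dd^k,\qquad \y^{k+1}-\y^k=(I-T)\dd^k .
\]
With \eqref{half}, this completes \eqref{yz}. Finally, test the minimum \eqref{prox} for $V_{k+1}$ at $\x=\x^{k+1}$ and use \eqref{half}:
\[
V_{k+1}\le F(\x^{k+1})+\tfrac12\|T\dd^k\|_P^2\le V_k-\tfrac38\|\dd^k\|_P^2\le V_k-\kappa\|\dd^k\|^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\{\w^k\}$ be generated by \eqref{admm}, with $A^\top\bb\not\le\mathbf 0$ and $\beta>L$. Let $\bar\x$ be any accumulation point of $\{\x^k\}$; one exists if $\{\x^k\}$ is bounded. Then:
\begin{itemize}
\item[(i)] $\bar\x$ is nonzero and is a d-stationary point of \eqref{pen};
\item[(ii)] $\sum_{k\ge1}\|\w^{k+1}-\w^k\|<\infty$, and $\w^k\to\big(\bar\x,\ \bar\x,\ A^\top(A\bar\x-\bb)\big)$.
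\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $V_k\ge0$, \eqref{desc} shows that $V_k$ decreases to a limit $\bar V$ and that $\dd^k\to\mathbf 0$. Choose $k_j\to\infty$ with $\x^{k_j+1}\to\bar\x$. Then also $\y^{k_j}\to\bar\x$. By \eqref{prox}, $F(\x^{k+1})\le V_k\le F(\x)+\frac12\|\x-\y^k\|_P^2$ for every $\x\in\R^n_+$. Along $k_j$, lower semicontinuity gives
\begin{equation}\label{lim}
F(\bar\x)\le\bar V\le F(\x)+\tfrac12\|\x-\bar\x\|_P^2\qquad\forall\,\x\in\R^n_+ .
\end{equation}
We make three choices of $\x$ in \eqref{lim}.
\begin{itemize}
\item Taking $\x=\bar\x$ gives $\bar V=F(\bar\x)$.
\item If $\bar\x=\mathbf 0$, take $\x=t\mathbf e_i$ with $t>0$ and $(A^\top\bb)_i>0$. Since $R(t\mathbf e_i)=R(\mathbf 0)$, we get $0\le-t(A^\top\bb)_i+\frac\beta2t^2$, which is false for small $t$. Hence $\bar\x\ne\mathbf 0$.
\item Taking $\x=\bar\x+t(\x'-\bar\x)$ with $\x'\in\R^n_+$ and letting $t\downarrow0$ gives $F'(\bar\x;\x'-\bar\x)\ge0$, because the last term of \eqref{lim} is $O(t^2)$.
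\end{itemize}

(ii) The function
\[
G(\uu)=F(\uu\odot\uu)=\gamma\,\frac{\sum_iu_i^2}{\big(\sum_iu_i^4\big)^{1/2}}+h(\uu\odot\uu)
\]
is real analytic on $\Omega=\R^n\setminus\{\mathbf 0\}$. By \eqref{prox}, the point $\uu^k=\sqrt{\x^{k+1}}$ minimizes $G(\uu)+\frac12\|\uu\odot\uu-\y^k\|_P^2$ over all of $\R^n$. Whenever $\uu^k\ne\mathbf 0$, we therefore have
\begin{equation}\label{grad}
\nabla G(\uu^k)=-2\,\uu^k\odot P\dd^k,\qquad\text{so}\qquad
\|\nabla G(\uu^k)\|\le2\beta\|\uu^k\|\,\|\dd^k\| .
\end{equation}

Take $U$ and $\theta$ from Fact \ref{loj} at $\bar\uu=\sqrt{\bar\x}\in\Omega$. The square root is continuous and $\dd^k\to\mathbf 0$, so there are $k_0\ge1$ and $\delta>0$ such that $\uu^k\in U$ and $\|\dd^k\|\le1$ whenever
\begin{equation}\label{near}
k\ge k_0\quad\text{and}\quad\|\y^k-\bar\x\|<\delta .
\end{equation}
Put $\Delta_k=V_k-F(\bar\x)$, which decreases to $0$ by part (i). For $k$ satisfying \eqref{near}, subadditivity of $s\mapsto s^\theta$, Fact \ref{loj}, \eqref{grad} and $2\theta\ge1$ give
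\[
\Delta_k^\theta\le|G(\uu^k)-G(\bar\uu)|^\theta+\big(\tfrac\beta2\|\dd^k\|^2\big)^\theta\le C_1\|\dd^k\|,
\]
with $C_1>0$ independent of $k$. Set $\varphi_k=\frac{C_1}{\kappa(1-\theta)}\Delta_k^{1-\theta}$ for all $k\ge1$. Under \eqref{near}, concavity of $s\mapsto s^{1-\theta}$ and \eqref{desc} yield, when $\Delta_k>0$,
\begin{equation}\label{tel}
\varphi_k-\varphi_{k+1}\ge\frac{C_1(\Delta_k-\Delta_{k+1})}{\kappa\,\Delta_k^\theta}
\ge\frac{C_1\|\dd^k\|^2}{\Delta_k^\theta}\ge\|\dd^k\| .
\end{equation}
When $\Delta_k=0$, both ends of \eqref{tel} vanish by \eqref{desc}. In either case, \eqref{yz} shows that \eqref{near} implies
\[
\|\y^{k+1}-\bar\x\|+\varphi_{k+1}\le\|\y^k-\bar\x\|+\varphi_k .
\]

Since $\y^{k_j}\to\bar\x$ and $\varphi_k\to0$, some $K\ge k_0$ satisfies $\|\y^K-\bar\x\|+\varphi_K<\delta$. By induction this strict inequality, and hence \eqref{near}, holds for all $k\ge K$. Summing \eqref{tel} gives $\sum_{k\ge K}\|\dd^k\|\le\varphi_K$. By \eqref{yz}, $\{\y^k\}$ has finite length, and its limit must be $\bar\x$. The assertions for the other two components follow from $\x^{k+1}=\y^k+\dd^k$ and $\z^k=A^\top(A\y^k-\bb)$.
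\end{proof}

\begin{remark}
By Theorem \ref{thm:main} and \eqref{dstat}, the limit $(\bar\x,\bar\y,\bar\z)$ satisfies $\bar\x=\bar\y$, $\bar\z=A^\top(A\bar\y-\bb)$ and
\[
(\x-\bar\x)^\top\Big(\gamma\Big(\frac{\mathbf 1}{\|\bar\x\|}-\frac{\|\bar\x\|_1}{\|\bar\x\|^3}\,\bar\x\Big)+\bar\z\Big)\ge0\qquad\forall\,\x\in\R^n_+ .
\]
This is the stationarity system in the theorem of \cite{TZ}. (The exponent $3$ is missing from that display in \cite{TZ}, but is present in their d-stationarity condition.) Since $\beta>2L$ implies $\beta>L$, Theorem \ref{thm:main} contains their theorem in full.
\end{remark}

\section{Conclusions}\label{sec:concl}

In the norm defined by $\beta I-A^\top A$, ADMM$_p^+$ is a relaxed proximal point method for $F$. The minimizing property \eqref{prox} drives the whole convergence proof. Testing it at the previous iterate gives descent. Passing to the limit gives a nonzero d-stationary point. Differentiating it in squared variables gives the gradient bound from which the classical \L ojasiewicz inequality yields finite length.

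\end{document}
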